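\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\title{A Direct Approach to Parameter Learning\\ in Discretized Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Krishnamurthy, Mazumdar,
McGregor and Pal: a uniform mixture of $k$ Gaussians with common variance
$\sigma^2$ and distinct means in $\epsilon\ZZ$ can be identified exactly from
$k^3\exp(O((\sigma/\epsilon)^{2/3}))$ samples. One explicit kernel lets us read
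off the means from left to right. The analysis needs only the mean value
property of power series and Chebyshev's inequality. It gives $k^2$ in place of
$k^3$, and $k\log k$ after taking medians. The same kernel also gives their
$\exp(O(N^{1/3}))$ bound for Poisson mixtures with integer rates at most $N$.
\end{abstract}

\section{Introduction}

Recovering the components of a mixture can be much harder than approximating
its density. For $k$ Gaussians on the line, the number of samples needed for
density estimation is nearly linear in $k$ \citep{CDSS14}, while parameter
estimation can require exponentially many \citep{MV10}. \citet{KMMP20} showed
that the exponential dependence on $k$ disappears when the components have equal
weights, a common variance, and distinct means on a grid. Their theorem holds
even if the grid is far finer than the standard deviation, and it needs no bound
on the size of the means.

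The only proof we know is theirs, which also appears in \citet{KMMP19}. It has
two stages. The first separates any two candidate mixtures in total variation,
using a theorem of \citet{BE97}: a nonzero polynomial with coefficients in
$\{-1,0,1\}$ has modulus at least $e^{-O(L)}$ somewhere on the arc
$\{e^{it}:|t|\le\pi/L\}$. The second turns separation into learning. There are
infinitely many candidates, so this stage uses the minimum distance estimator,
uniform convergence for VC classes, and a bound on the number of zeros of a
linear combination of Gaussian densities.

Shorter arguments for the polynomial inequality are known from trace
reconstruction. \citet[Section~5.1]{DOS17} prove a variant using Mahler measure.
\citet{NP17} give a quick proof of a weaker bound that depends on the degree,
which is unbounded in our setting. These arguments concern only the first stage.
In this paper we replace both stages by a formula for the estimator and a
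computation of its mean and variance.

\subsection{Overview of results}

Our main purpose is to prove the Gaussian theorem, Theorem~1 of \citet{KMMP20},
under its original hypotheses. One further calculation gives their Poisson
theorem. Table~\ref{tab:results} compares the bounds. We do not revisit their
results for other families or for non-uniform weights. As in their work, $k$,
$\sigma$, $\epsilon$ and $N$ are known to the learner. A bound written
$\exp(O(\cdot))$ may include an absolute constant factor.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Distribution & Discretization & Earlier bound & This paper\\
\hline\hline
Gaussian & $\mu_i\in\epsilon\ZZ$ & $k^3e^{O((\sigma/\epsilon)^{2/3})}$
 & $k^2e^{O((\sigma/\epsilon)^{2/3})}$ (Theorem~\ref{thm:gauss})\\
 & & & $k\log(2k)\,e^{O((\sigma/\epsilon)^{2/3})}$ (Proposition~\ref{prop:median})\\
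\hline
Poisson & $\lambda_i\in\{0,\dots,N\}$ & $e^{O(N^{1/3})}$
 & $e^{O(N^{1/3})}$ (Theorem~\ref{thm:poisson})\\
\hline
\end{tabular}
\caption{Samples sufficient to identify a uniform mixture of $k$ distinct
components with probability $0.99$.}
\label{tab:results}
\end{table}

\subsection{Our techniques}

Suppose the means are integers and we have found all those smaller than $t$.
Their contribution to the expectation of any statistic is known and can be
subtracted. To decide whether $t$ is a mean, we therefore need a kernel that
equals $1$ at the origin and is small on one side only. The function
$(\sin(2\sqrt z)/(2\sqrt z))^4$ has this property, and it grows at most like
$e^{8\sqrt{|z|}}$ in the complex plane. Removing Gaussian noise amounts to
averaging in the imaginary direction against a Gaussian weight. The cost is
governed by the point where $\sqrt r$ meets $r^2/\sigma^2$. There both equal
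$\sigma^{2/3}$, which explains the exponent in the theorem.

The ingredients have earlier sources. \citet{BEK99} bound the order of vanishing
of a polynomial at $1$ by constructing a polynomial $f$ of degree $O(\sqrt n)$
with $f(0)>|f(1)|+\dots+|f(n)|$; see also \citet{E14}. Their $f$ is the fourth
power of a sum of Chebyshev polynomials, and the function above is a scaling
limit of it. Unbiased estimation of an entire function of a normal mean is
classical, as is the use of imaginary noise for this purpose \citep{S89,SC95}.
Recovery from left to right is used in trace reconstruction, with a linear
program for each position \citep{HMPW08,DOS17}, and \citet{PSW17} study linear
estimators for the related problem of population recovery. Our contribution is
the observation that the limiting function, damped by a Gaussian, has an
unbiased estimator that is both of the right size and localized. Localization
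makes the variances summable over the whole grid, so an ordinary union bound
handles infinitely many positions.

\section{Learning Mixtures via a One-Sided Kernel}

The proof has three steps.
\begin{enumerate}
\item We write down an entire function $h$ whose value at $0$ outweighs its
values at all positive integers together.
\item We construct an unbiased estimator of $h(\mu)$ from one sample of a
component with mean $\mu$.
\item We estimate $\sum_i h(\mu_i-t)$ at each grid point $t$ and recover the
means in increasing order.
\end{enumerate}
They give the following two theorems, in which $0<\delta<1$ is arbitrary.

\begin{theorem}[Gaussian mixtures]\label{thm:gauss}
Let $\sigma,\epsilon>0$, let $\mu_1,\dots,\mu_k\in\epsilon\ZZ$ be distinct, and
put $\Mc=\frac1k\sum_{i=1}^k\Nc(\mu_i,\sigma^2)$. From
\[
n\ \ge\ 64\,\delta^{-1}k^2\exp\!\big(68(\sigma/\epsilon)^{2/3}\big)
\]
independent samples of $\Mc$, the algorithm of Section~\ref{sec:learn} returns
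$\{\mu_1,\dots,\mu_k\}$ with probability at least $1-\delta$.
\end{theorem}

In particular, the original budget of $k^3\exp(O((\sigma/\epsilon)^{2/3}))$
samples gives failure probability at most $1/(100k)$.

\begin{theorem}[Poisson mixtures]\label{thm:poisson}
Let $N\ge1$, let $\lambda_1,\dots,\lambda_k\in\{0,\dots,N\}$ be distinct, and put
$\Mc=\frac1k\sum_{i=1}^k\Poi(\lambda_i)$. From $\delta^{-1}\exp(O(N^{1/3}))$
independent samples of $\Mc$, one can recover $\{\lambda_1,\dots,\lambda_k\}$
with probability at least $1-\delta$.
\end{theorem}

Sections~\ref{sec:kernel}--\ref{sec:learn} contain the whole proof of
Theorem~\ref{thm:gauss}. The Poisson case needs a different estimator in the
second step and is proved in Appendix~\ref{app:poisson}. Dividing the samples by
$\epsilon$ replaces $\sigma$ by $\sigma/\epsilon$, so from now on $\epsilon=1$
and the unknown means form a set $S\subset\ZZ$ of size $k$. Throughout, $Z$ and
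$Z'$ are independent standard normal variables.

\subsection{The Kernel}\label{sec:kernel}

Define
\begin{equation}\label{eq:h}
h(z)=\left(\frac{\sin(2\sqrt z)}{2\sqrt z}\right)^{4}e^{-z^2/(4\sigma^2)},
\qquad B=\exp(32\sigma^{2/3}).
\end{equation}
The quotient stands for the power series $\sum_{m\ge0}(-4z)^m/(2m+1)!$. Thus $h$
is entire with real Taylor coefficients, $h(0)=1$, and $h\ge0$ on $\RR$.

\begin{lemma}\label{lem:kernel}
We have $\sum_{j=1}^\infty h(j)\le 1/8$ and, for all real $x,y$,
\[
|h(x+iy)|\le B\exp\Big(\frac{3y^2-x^2}{8\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $h(j)\le 1/(16j^2)$. For the second, let
$r=|x+iy|$. The power series has modulus at most
$\sum_m(2\sqrt r)^{2m}/(2m)!\le e^{2\sqrt r}$, so
\[
|h(x+iy)|\le\exp\Big(8\sqrt r+\frac{y^2-x^2}{4\sigma^2}\Big).
\]
If $r\le16\sigma^{4/3}$ then $8\sqrt r\le32\sigma^{2/3}$, and otherwise
$8\sqrt r\le r^2/(8\sigma^2)$. In both cases
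$8\sqrt r\le 32\sigma^{2/3}+(x^2+y^2)/(8\sigma^2)$, which gives the claim.
\end{proof}

\subsection{An Unbiased Estimator}

For real $x$, define
\[
G(x)=\EE\,h(x+i\sigma Z).
\]

\begin{lemma}\label{lem:unbiased}
The function $G$ is real and satisfies $|G(x)|\le2Be^{-x^2/(8\sigma^2)}$. If
$X\sim\Nc(\mu,\sigma^2)$, then $\EE\,G(X)=h(\mu)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:kernel} and $\EE\,e^{3Z^2/8}=2$ give the bound on $|G|$. They also
show that $h(\mu+\sigma Z'+i\sigma Z)$ is integrable, so
\[
\EE\,G(X)=\EE\,h\big(\mu+\sigma(Z'+iZ)\big).
\]
The law of $Z'+iZ$ is invariant under rotation, and the average of $h$ over any
circle centered at $\mu$ is $h(\mu)$, as one sees by integrating its Taylor
series term by term. Hence the right side is $h(\mu)$. Finally, $G$ is real
because $h(\bar z)=\overline{h(z)}$ and $Z$ is symmetric.
\end{proof}

\subsection{Parameter Learning}\label{sec:learn}

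For $t\in\ZZ$, let
\[
F(t)=\sum_{j\in S}h(j-t).
\]
Knowing $F$ to constant accuracy is enough to find $S$.

\begin{lemma}[The sweep]\label{lem:sweep}
Let $T\subset\ZZ$ be a finite set containing $S$, and suppose that
$|Y_t-F(t)|<1/4$ for all $t\in T$. Start with $\hat S=\emptyset$, visit the
points $t\in T$ in increasing order, and add $t$ to $\hat S$ if
\begin{equation}\label{eq:test}
Y_t-\sum_{j\in\hat S}h(j-t)>\frac12 .
\end{equation}
Then $\hat S=S$ at the end.
\end{lemma}

\begin{proof}
Assume inductively that $\hat S=\{j\in S:j<t\}$ when $t$ is visited. The left
side of \eqref{eq:test} then differs by less than $1/4$ from
$\sum_{j\in S,\,j\ge t}h(j-t)$. This sum is at least $h(0)=1$ if $t\in S$, and at
most $1/8$ otherwise, by Lemma~\ref{lem:kernel}. So the decision at $t$ is
correct.
\end{proof}

\paragraph{The algorithm.}
Given samples $X_1,\dots,X_n$, define
\[
Y_t=\frac kn\sum_{\ell=1}^nG(X_\ell-t)\qquad(t\in\ZZ).
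\]
Run the sweep on the finite set $T$ of integers that lie within distance
$\sigma\sqrt{8\ln(4kB)}$ of some sample.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:unbiased}, $\EE\,Y_t=F(t)$. The sum of a nonnegative unimodal
function over $\ZZ$ is at most its maximum plus its integral. Hence, for every
real $x$,
\begin{equation}\label{eq:V}
\sum_{t\in\ZZ}G(x-t)^2\le4B^2\sum_{t\in\ZZ}e^{-(x-t)^2/(4\sigma^2)}
\le4B^2(1+4\sigma)\le 4\exp(68\sigma^{2/3})=:V.
\end{equation}
By Chebyshev's inequality and a union bound over all integers,
\[
\Pr\Big[\exists\,t\in\ZZ:\ |Y_t-F(t)|\ge\tfrac14\Big]
\le16\sum_{t\in\ZZ}\Var Y_t
\le\frac{16k^2}{n}\,\EE\sum_{t\in\ZZ}G(X_1-t)^2
\le\frac{16k^2V}{n}\le\delta .
\]
Suppose this event does not occur. For $t\in S$ we have $F(t)\ge1$, and so
$Y_t>3/4$. For $t\notin T$, Lemma~\ref{lem:unbiased} gives
$|G(X_\ell-t)|\le1/(2k)$ for every $\ell$, and so $Y_t\le1/2$. Thus
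$S\subseteq T$, and the sweep returns $S$ by Lemma~\ref{lem:sweep}.
\end{proof}

Exact evaluation of $h$ and $G$ is unnecessary: the proof of
Lemma~\ref{lem:sweep} leaves room for a numerical error of $1/8$ in
\eqref{eq:test}.

\subsection{Extension to Nearly Linear Dependence on $k$}

The standard median-of-means device improves the dependence on both $k$ and
$\delta$.

\begin{proposition}\label{prop:median}
In the setting of Theorem~\ref{thm:gauss}, the means can be recovered with
probability at least $1-\delta$ from
$O\big(k\log(2k/\delta)\exp(68(\sigma/\epsilon)^{2/3})\big)$ samples.
\end{proposition}

\begin{proof}
Take $n=\lceil256kV\rceil$ and let $p_t=\Pr[|Y_t-F(t)|\ge1/4]$. The preceding
proof gives $\sum_tp_t\le k/16$. Since the means are distinct, \eqref{eq:V} also
gives
\[
\EE\,G(X_1-t)^2=\frac1k\,\EE\sum_{j\in S}G(\sigma Z+j-t)^2\le\frac Vk ,
\]
so $p_t\le16kV/n\le1/16$ for each $t$. Now replace $Y_t$ by its median over
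$2r+1$ independent batches of $n$ samples. The median is off by $1/4$ or more
only if $r+1$ of the batches are, which has probability at most
$\binom{2r+1}{r+1}p_t^{r+1}\le4^rp_t^{r+1}\le4^{-r}p_t$. For
$r=\lceil\log_4(k/\delta)\rceil$, these probabilities sum to at most $\delta$.
Form $T$ from all the samples and finish as before.
\end{proof}

The factor $k\log k$ cannot be improved. Take means $2i+b_i$ for $1\le i\le k$,
with independent uniform bits $b_i$. If some component is never sampled, the
learner guesses its bit correctly with probability at most $1/2$. To succeed
with probability $3/4$, it must therefore see all components with probability at
least $1/2$, and by the coupon collector bound this takes $\Omega(k\log k)$
samples.

\appendix
\section{Omitted Proofs: Poisson Mixtures}\label{app:poisson}

Use the kernel \eqref{eq:h} with $\sigma^2=N$, so that $B=\exp(32N^{1/3})$. For
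$t\in\{0,\dots,N\}$, expand $h(z-t)=\sum_{a\ge0}c_az^a$ and set
\[
G_t(x)=\sum_{a=0}^{x}c_a\,(x)_a\qquad(x=0,1,2,\dots),
\]
where $(x)_a=x(x-1)\cdots(x-a+1)$. This is the usual unbiased estimator of a
power series in a Poisson rate. We compute its second moment through the Poisson
form of the Segal--Bargmann isometry \citep[see][]{AKK03}, which we derive in the
proof.

\begin{lemma}\label{lem:poisson}
If $X\sim\Poi(\lambda)$ with $0\le\lambda\le N$, then
$\EE\,G_t(X)=h(\lambda-t)$ and $\EE\,G_t(X)^2\le2B^2$.
\end{lemma}

\begin{proof}
The first claim holds because $(X)_a\ge0$, $\EE\,(X)_a=\lambda^a$ and
$\sum_a|c_a|\lambda^a<\infty$. For the second, let
$U=\lambda+\sqrt{\lambda/2}\,(Z'+iZ)$. Comparing coefficients of $u^av^b$ in
\[
\EE\big[(1+u)^X(1+v)^X\big]=e^{\lambda(u+v+uv)}=\EE\,e^{uU+v\bar U}
\]
gives $\EE[(X)_a(X)_b]=\EE[U^a\bar U^b]$. Multiply by the real number $c_ac_b$,
sum over $a$ and $b$, and apply Lemma~\ref{lem:kernel}:
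\[
\EE\,G_t(X)^2=\EE\,|h(U-t)|^2\le B^2\,\EE\,e^{3\lambda Z^2/(8N)}\le2B^2 .
\]

It remains to justify exchanging the sums and expectations. Since $(X)_a(X)_b$
is nonnegative with mean at most $\EE|U|^{a+b}$, it suffices on both sides that
$\EE\big(\sum_a|c_a||U|^a\big)^2<\infty$. Replacing each Taylor coefficient of
the factors in \eqref{eq:h} by its absolute value gives
\[
\Big(\sum_a|c_a||U|^a\Big)^2\le
\exp\Big(16\sqrt{|U|+t}+\frac{(|U|+t)^2}{2N}\Big).
\]
With $\rho=|Z'+iZ|$ we have $|U|+t\le2N+\rho\sqrt{N/2}$, so the exponent is at
most $\rho^2/4+O_N(1+\rho)$. As $\rho$ has density $\rho e^{-\rho^2/2}$, the
expectation is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $S$ be the set of rates, let $T=\{0,\dots,N\}$, and put
$Y_t=\frac kn\sum_{\ell=1}^nG_t(X_\ell)$ for $t\in T$. Lemma~\ref{lem:poisson}
gives $\EE\,Y_t=F(t)$ and $\Var Y_t\le2k^2B^2/n$. By Chebyshev's inequality and
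Lemma~\ref{lem:sweep}, the sweep returns $S$ except with probability at most
$32(N+1)k^2B^2/n$. Since $k\le N+1$, it is enough to take
\[
n=\big\lceil32\,\delta^{-1}(N+1)^3\exp(64N^{1/3})\big\rceil
=\delta^{-1}\exp(O(N^{1/3})). \qedhere
\]
\end{proof}

\end{document}
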